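# Warm starts for fidelity losses: variance bounds at every radius and the width of the narrow gorge

Claude

*Autonomous unpublished manuscript*

## Abstract

Puig, Drudis, Thanasilp and Holmes proved that a fidelity loss with $M$ parameters has inverse-polynomial variance in a hypercube of radius $\Theta(1/\sqrt M)$ around a warm start, provided that the starting fidelity exceeds $1/2$. They asked whether a larger region has this property. We prove a lower bound $e^{-O(Mr^2)}/\mathrm{poly}(n)$ for every radius $r\ge 1/\mathrm{poly}(n)$, where $n$ is the number of qubits. For circuits that open with a full layer of rotations, any inverse-polynomial starting fidelity suffices, even if the gradient and the Hessian vanish at the warm start. We also prove a matching upper bound for standard layered circuits of any depth. For these circuits the variance stays inverse-polynomial exactly up to $r=\Theta(\sqrt{\log n/M})$, and the barren plateau begins at $r=\Theta(\sqrt{n/M})$. For local Hamiltonians, product initial states and accurate earlier iterations, the guaranteed time-step grows from $\Theta(1/n)$ to $\Theta(\sqrt{\log n/n})$, which is optimal in general. Finally, we show that for general observables the radius $1/\sqrt M$ cannot be improved.

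## I. Introduction

On a barren plateau, the loss of a variational quantum algorithm has exponentially small variance over the parameter space [9]. Good minima then lie in narrow gorges [11], and a warm start tries to place the initial parameters inside one. Two quantities decide how demanding this is: the width of the gorge, and the quality required of the starting state.

Puig *et al.* [1] studied both for the iterative compression of time evolution [10]. Their main theorem gives variance $\Omega(r^4)$ in a hypercube of radius $r\le c/\sqrt M$ when the starting fidelity is a constant above $1/2$. They secure that fidelity with a time-step $\delta t<1/(2\|H\|)$. They give no upper bound and leave the true width of the region open.

Later work has mainly enlarged the class of losses. The most general result for expectation values is due to Mhiri *et al.* [2]. It turns an inverse-polynomial second derivative at the centre into variance $\Omega(r^4)$ up to a radius $1/(\sqrt M\,\mathrm{poly}(n))$. There are related guarantees for non-linear losses [3], ground-state problems [4, 5] and subspace simulation [6]. For the general ansatz of Ref. [1], these guarantees do not reach beyond the scale $1/\sqrt M$, and they require curvature at the centre or a starting point close to the solution.

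Here we remove both restrictions for fidelity losses, and we determine the width of the gorge up to a constant factor for layered circuits. The main tool is an inequality stating that two circuit amplitudes cannot live on essentially disjoint parts of a small hypercube.

## II. Preliminaries

### A. Iterative compression and fidelity losses

We use the ansatz of Ref. [1],

$$U(\theta)=V_Me^{-i\theta_M\sigma_M}\cdots V_1e^{-i\theta_1\sigma_1}. \tag{1}$$

The $V_j$ are arbitrary fixed $n$-qubit unitaries, $\sigma_j=\sigma_j^\dagger$, $\sigma_j^2=\mathbb 1$, and the angles are independent. For unit vectors $|\psi_0\rangle$ and $|\phi\rangle$, the loss is

$$\mathcal L(\theta)=1-|\langle\phi|U(\theta)|\psi_0\rangle|^2. \tag{2}$$

The warm start is any point $\theta^*$, and $|\psi^*\rangle=U(\theta^*)|\psi_0\rangle$. In time-evolution compression, $\theta^*$ comes from the preceding iteration and $|\phi\rangle=e^{-iH\delta t}|\psi^*\rangle$. Except where time-steps are discussed, the target $|\phi\rangle$ is arbitrary. We write

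$$F(\alpha)=1-\mathcal L(\theta^*+\alpha),\qquad F_0=F(0).$$

### B. Loss variance in a patch

Let $\mathbb E_r$ denote the average over $\alpha$ uniform in $[-r,r]^M$. Since $F$ has period $\pi$ in each angle, we take $0<r\le\pi/2$, and $r=\pi/2$ is the whole landscape. We write $\mathrm{Var}_r$ for the variance of the loss in this patch and $\mu_r=\mathbb E_rF$ for the mean fidelity. Slope and curvature at the centre are measured by

$$\chi=\max_j\sqrt{(\partial_jF(0))^2+\tfrac14(\partial_j^2F(0))^2}.$$

The informal statements assume $M\le\mathrm{poly}(n)$ and $r\ge1/\mathrm{poly}(n)$. The formal statements in the appendices need neither assumption.

## III. Main Results

### A. Overview of analysis

The table compares our results with the two closest ones.

| | Ref. [1] | Ref. [2] (any observable) | This work |
|---|---|---|---|
| Condition at the centre | $F_0>1/2$ | curvature $\ge1/\mathrm{poly}(n)$ | either of these, or $F_0\ge1/\mathrm{poly}(n)$ with a full first layer |
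| Guaranteed radius | $c/\sqrt M$ | $1/(\sqrt M\,\mathrm{poly}(n))$ | $K\sqrt{\log n/M}$ for any constant $K$ |
| Upper bound | none | $M=\Theta(n)$ and large enough constant $r$ | layered circuits, every depth and radius |

Two other works are close in spirit. Haug and Kim [8] relate gradients to the starting fidelity, using a Gaussian approximation of the landscape. Kulshrestha *et al.* [7] study how random angles damp the first moment of an observable, and note that this alone does not guarantee trainability.

Section III B gives the lower bound, and Section III C gives the upper bound and the height of the variance peak. Section III D treats the time-step. Section III E shows that the wider patch is specific to fidelity losses.

### B. Lower bound on the variance

Ref. [1] assumes $\langle\psi_0|\sigma_1|\psi_0\rangle=0$. This is the case $k=1$ of the following condition.

**Definition 1 (Orthogonal first layer).** The ansatz has an orthogonal first layer of size $k$ if $V_1=\dots=V_{k-1}=\mathbb 1$, the generators $\sigma_1,\dots,\sigma_k$ commute, and $\langle\psi_0|\sigma_S|\psi_0\rangle=0$ for every non-empty $S\subseteq\{1,\dots,k\}$. Here $\sigma_S=\prod_{j\in S}\sigma_j$.

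For example, a circuit that starts with an $X$ or $Y$ rotation on each qubit of $|0^n\rangle$ has $k=n$.

**Theorem 1 (Lower bound at every radius, Informal).** *Suppose that one of the following holds.*

- *(a) There is an orthogonal first layer of constant size $k$, and $F_0\ge2^{-k}+1/\mathrm{poly}(n)$.*
- *(b) There is an orthogonal first layer of size $k\ge n^{\Omega(1)}$, and $F_0\ge1/\mathrm{poly}(n)$.*
- *(c) $\chi\ge1/\mathrm{poly}(n)$.*
- *(d) $\mathrm{Var}_s\ge1/\mathrm{poly}(n)$ for some $s\le r$.*

*Then, with an absolute constant $C$,*

$$\mathrm{Var}_r\ge\frac{e^{-CMr^2}}{\mathrm{poly}(n)}. \tag{3}$$

*In particular, the variance is inverse-polynomial for $r\le K\sqrt{\log n/M}$, for every constant $K$.*

The proof is in Appendix B. Case (a) with $k=1$ is the setting of Ref. [1], and case (c) contains the hypothesis of Ref. [2]. Case (d) shows that any inverse-polynomial variance bound for a fidelity loss on a smaller patch extends to the radius $\sqrt{\log n/M}$, however it was obtained.

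The threshold $2^{-k}$ in (a) is sharp, because the loss can be constant when $F_0=2^{-k}$. Case (b) cannot be deduced from a curvature criterion, because it includes targets with $F_0=\Theta(1/n^2)$ for which the gradient and the entire Hessian vanish at $\theta^*$. Both examples are in Appendix B 4.

The proof of (b) also gives an equivalence. With such a first layer, $\mathrm{Var}_r$ is inverse-polynomial if and only if the mean fidelity $\mu_r$ is.

### C. Upper bound and the width of the gorge

An upper bound needs an assumption on the circuit, since Eq. (1) allows all but one of the gates to act trivially. Ours is that consecutive layers fail to commute.

**Definition 2 (Blocks and layered ansätze).** A *block* is a consecutive part of the circuit made of a layer of rotations about commuting Pauli strings $P_a$, a fixed Clifford unitary $V$ (possibly $\mathbb 1$), and a layer of rotations about commuting Pauli strings $Q_b$. Its *rank* is the rank over $\mathbb F_2$ of the matrix that records whether $VP_aV^\dagger$ anticommutes with $Q_b$. An ansatz is *layered* if it contains $L$ disjoint blocks of rank at least $q$, with $q=\Omega(n)$ and $qL=\Omega(M)$. The gates between blocks are arbitrary.

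The following circuits are layered.

- Layers of $Y$ and $Z$ rotations on all qubits, with arbitrary fixed entanglers between the pairs of layers. Here $q=n$.
- Layers of $Y$ rotations alternating with a chain of CZ gates. The matrix is the adjacency matrix of a path, so $q\ge n-1$.
- Alternating $X$ and $ZZ$ layers with independent angles on a connected graph of bounded degree. The matrix is the incidence matrix, so $q=n-1$.

**Theorem 2 (Width of the gorge, Informal).** *For a layered ansatz, any centre, any initial state and any target,*

$$\mathrm{Var}_r\le e^{-\Omega(Mr^2)}+2^{-\Omega(n)}.$$

*If (a), (b) or (c) of Theorem 1 also holds, then*

$$\mathrm{Var}_r=e^{-\Theta(Mr^2)}\qquad\text{for }\ \log n\le Mr^2\le n. \tag{4}$$

*In that case the variance is inverse-polynomial if and only if $r=O(\sqrt{\log n/M})$. It is exponentially small in $n$ if and only if $r=\Omega(\sqrt{n/M})$.*

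This answers the question of Ref. [1] for layered circuits. Mhiri *et al.* [2] suggest that a barren plateau persists in every patch of constant radius. Theorem 2 confirms this for fidelity losses on layered circuits.

The upper bound also yields a further lower bound. The mean fidelity must fall as $r$ grows, and the variance must be large where it falls.

**Theorem 3 (Height of the variance peak, Informal).** *For a layered ansatz, any initial state and $F_0\ge1/\mathrm{poly}(n)$, there is a radius $r=O\big(\sqrt{\log(4/F_0)/M}\big)$ with*

$$\mathrm{Var}_r=\Omega\!\left(\frac{F_0^2}{M\,[\log\log(16/F_0)]^2}\right).$$

For constant $F_0$ this is $\Omega(1/M)$ at some $r=\Theta(1/\sqrt M)$, and that order is optimal in general. The informal version of the theorem in Ref. [1] states $\Omega(1/M)$, but its formal version and proof give $\Omega(1/M^2)$. Theorems 2 and 3 are proved in Appendix C.

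### D. Size of the time-step

Now let $|\phi\rangle=e^{-iH\delta t}|\psi^*\rangle$. For an extensive Hamiltonian, the condition of Ref. [1] reads $\delta t=O(1/n)$. We call $H=\sum_ah_a$ *local of degree $D$* if the $h_a$ are Hermitian with non-empty supports, $\|h_a\|\le1$, and each support meets at most $D$ of the supports, counting itself.

**Theorem 4 (Longer time-steps, Informal).** *Let $H$ be local of constant degree, let $|\psi_0\rangle$ be a product state, and let the ansatz have an orthogonal first layer of size $n^{\Omega(1)}$. Let $\epsilon$ be the distance from $|\psi^*\rangle$ to the exactly evolved state. For every constant $K$, Eq. (3) holds*

- *for $\delta t\le K/\sqrt n$, if $\epsilon$ is a small enough constant;*
- *for $\delta t\le K\sqrt{\log n/n}$, if $\epsilon$ is a small enough inverse polynomial.*

*Conversely, there is such an instance with $\epsilon=0$ and $\mathrm{Var}_r\le e^{-n\delta t^2}$ for all $r$ and all $\delta t\le\pi/4$.*

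The number of steps needed to reach time $t$ with a variance guarantee thus falls from $O(nt)$ to $O(t\sqrt{n/\log n})$. The passage from $1/n$ to $1/\sqrt n$ uses known facts about the Loschmidt echo [13]. Beyond that scale $F_0$ can tend to zero, and Theorem 1(b) is needed. Appendix D contains the proof, together with a version for arbitrary Hamiltonians that makes no assumption on $\epsilon$.

### E. Outlook on other losses

One might hope to extend Theorem 1 to the general observables of Refs. [2, 4]. This fails even at an exact, gapped ground state.

**Proposition 1 (General observables).** *Let $M=n$, $U(\alpha)=\bigotimes_je^{-i\alpha_jY_j}$ and $|\psi_0\rangle=|0^n\rangle$. Let $r=r(n)\le n^{-1/4}$ satisfy $Mr^2\to\infty$. For large $n$ there is an observable $O$, depending on $r$, with $\|O\|=1$ and the following properties. The operator $\mathbb 1-O$ has unique ground state $|0^n\rangle$ and gap at least $1/2$. The loss $1-\langle O\rangle$ has second derivative at least $2$ along every axis at $\alpha=0$. Its variance in the patch of radius $r$ is at most $n^{-\Omega(Mr^2)}$.*

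The proof is in Appendix E. No argument that uses only curvature, norms and a spectral gap can therefore pass the radius $1/\sqrt M$. Our proof of Theorem 1 uses the fact that a fidelity is the squared modulus of a single amplitude.

## IV. Discussion

For fidelity losses on layered circuits, a warm start has two characteristic radii. The variance is inverse-polynomial up to $\sqrt{\log n/M}$ and exponentially small from $\sqrt{n/M}$ on, and Eq. (4) describes the range between them. With a full first layer, the starting state needs only inverse-polynomial overlap with the target.

These results concern the variance. They do not show that an optimizer converges, and they do not exclude the jumps of the minimum observed in Ref. [1]. The constant $C$ that our proof gives in Eq. (3) is large, so that bound is of asymptotic interest. The bounds (B6) and (C1) below have small explicit constants. The best value of $C$, and the extension to shared parameters, remain open.

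## Appendix A: Preliminaries

Logarithms are natural. We use two standard facts about a function $f$ of independent variables $\alpha_j$:

$$\sum_j\mathrm{Var}\big(\mathbb E[f\mid\alpha_j]\big)\le\mathrm{Var}f\le\sum_j\mathbb E\,\mathrm{Var}_{\alpha_j}f. \tag{A1}$$

The first is Bessel's inequality, and the second is the Efron–Stein inequality [20].

### 1. Averages over one angle

For $\alpha$ uniform in $[-r,r]$, put

$$m_r=\mathbb E\cos2\alpha=\frac{\sin2r}{2r},\qquad p_r=\mathbb E\sin^2\alpha=\frac{1-m_r}2,\qquad\gamma_r=\mathrm{Var}(\cos^2\alpha).$$

On $(0,\pi/2]$ the function $p_r$ increases from $0$ to $1/2$. We have $p_r\le r^2/3$, $p_r=\Theta(r^2)$ and $0\le m_r\le e^{-2r^2/3}$. The function $\gamma_r$ is continuous, positive and asymptotic to $4r^4/45$ at zero, so $\gamma_r=\Theta(r^4)$.

The variables $\cos2\alpha$ and $\sin2\alpha$ are uncorrelated, and

$$4\gamma_r=\mathrm{Var}(\cos2\alpha)\le\mathrm{Var}(\sin2\alpha)\le4r^2/3. \tag{A2}$$

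The first inequality holds because the two variances differ by $m_r(m_r-\cos2r)\ge0$.

### 2. Amplitudes

We call $u:\mathbb C^N\to\mathbb C$ an *amplitude* if it is a linear combination of $\cos\alpha_j$ and $\sin\alpha_j$ in each variable separately, and

$$|u(\alpha)|\le e^{\|\mathrm{Im}\,\alpha\|_1}. \tag{A3}$$

Since $\|e^{-iz\sigma_j}\|\le e^{|\mathrm{Im}\,z|}$, the function $\langle\phi|U(\theta^*+\alpha)|\psi_0\rangle$ is an amplitude. It remains an amplitude in the other variables if one rotation is replaced by a projector. Let $\mathbb E_0$ denote evaluation at $\alpha=0$.

**Lemma 1.** *For an amplitude $u$ and $0\le s\le r\le\pi/2$,*

$$\mathbb E_r|u|^2=\sum_{x\in\{0,1\}^N}p_r^{|x|}(1-p_r)^{N-|x|}\,|u(\tfrac\pi2x)|^2, \tag{A4}$$

$$\mathbb E_r|u|^2\ge(1-p_r)^N\,\mathbb E_s|u|^2\ge e^{-Nr^2/2}\,\mathbb E_s|u|^2. \tag{A5}$$

*Proof.* Write $u(\alpha)=\sum_xu(\frac\pi2x)\prod_j(\sin\alpha_j)^{x_j}(\cos\alpha_j)^{1-x_j}$. The cross terms in $|u|^2$ average to zero, which gives (A4). Each weight in (A4) is at least $(1-p_r)^Np_s^{|x|}$, and hence at least $(1-p_r)^N$ times the weight at radius $s$. Finally, $1-p_r\ge4^{-p_r}\ge e^{-r^2/2}$. ∎

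## Appendix B: Lower bound on the variance

### 1. A product inequality for amplitudes

**Proposition 2.** *For every $\kappa>1$ there is a constant $b=b(\kappa)$ such that any two amplitudes $u,v$ in $N$ variables satisfy*

$$\mathbb E_r|uv|^2\ge e^{-8b^2Nr^2}\big(\mathbb E_r|u|^2\;\mathbb E_r|v|^2\big)^\kappa.$$

The idea is to join a point where $u$ is large to a point where $v$ is large. Analyticity keeps both functions from being small on most of the segment between them, and a transport argument assembles the segments.

Lemma 2 is a variant of the classical two-constants theorem. Ref. [19] gives dimension-free estimates of a related kind for analytic functions. Lemma 3 combines the transport proof of the Prékopa–Leindler inequality [15] with the use of Pinsker's inequality and tensorization from the theory of concentration [16, 17]. Other Prékopa–Leindler inequalities with several intermediate points appear in Ref. [18].

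**Lemma 2.** *For every $\kappa>1$ there are $b>0$ and a symmetric probability measure $\omega$ on $[-1,1]$ with the following property. If $\tau\ge0$ and $g:\mathbb C\to\mathbb R$ is continuous and subharmonic with $g(z)\le\tau|\mathrm{Im}\,z|$, then for both signs*

$$\int g\,d\omega\ge\kappa\,g(\pm1)-b\tau.$$

*Proof.* Choose first $a>1$ and then $R>a$ so large that

$$\frac{a-1}{a+1}-\frac{R+1}{R-1}\,\frac{\log a}{\log R}\ge\frac1\kappa.$$

Let $\ell=2/(a+a^{-1})<1$, and let $\omega$ be the law of $\ell\cos\varphi$ for uniform $\varphi$. The function $G(w)=g\big(\frac\ell2(w+w^{-1})\big)$ is subharmonic for $w\ne0$, and $G(\pm a)=g(\pm1)$. On $|w|=1$ it is non-positive, with mean $-A:=\int g\,d\omega$. On $|w|=R$ it is at most $\tau R/2$.

Let $P$ be the Poisson integral, in the exterior of the unit disc, of the values of $G$ on the unit circle. The kernel $(|w|^2-1)/|w-e^{i\varphi}|^2$ lies between $\frac{|w|-1}{|w|+1}$ and its reciprocal. Hence

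$$-A\,\frac{|w|+1}{|w|-1}\le P(w)\le-A\,\frac{|w|-1}{|w|+1}.$$

The subharmonic function $G-P$ vanishes on $|w|=1$ and is at most $\tau R/2+A\frac{R+1}{R-1}$ on $|w|=R$. The maximum principle on the annulus gives

$$g(\pm1)\le-A\,\frac{a-1}{a+1}+\frac{\log a}{\log R}\Big(\frac{\tau R}2+A\,\frac{R+1}{R-1}\Big)\le-\frac A\kappa+\frac{\tau R}2.$$

This is the claim with $b=\kappa R/2$. ∎

For points $x,y$, write $x_t=\frac{1-t}2x+\frac{1+t}2y$.

**Lemma 3.** *Let $\kappa\ge1$, $\beta\ge0$ and $c\in\mathbb R$, and let $\omega$ be a symmetric probability measure on $[-1,1]$. Let $f_1,f_2$ and $h_t$, for $t\in[-1,1]$, be positive continuous functions on $[-r,r]^N$, with $h_t(x)$ jointly continuous in $(t,x)$. Suppose that for all $x,y$ in the cube*

$$\int\log h_t(x_t)\,d\omega(t)\ge\kappa\log\big(f_1(x)f_2(y)\big)-\beta\|x-y\|_1-c. \tag{B1}$$

*Then*

$$\int\log\mathbb E_rh_t\,d\omega(t)\ge\kappa\log\big(\mathbb E_rf_1\,\mathbb E_rf_2\big)-2\beta^2Nr^2-c.$$

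*Proof.* First let $N=1$, and write $\mathbb E=\mathbb E_r$. Let $\nu_i$ have density $f_i/\mathbb Ef_i$ with respect to the uniform measure. Let $T_i$ be the increasing bijection of $[-r,r]$ that pushes the uniform measure to $\nu_i$. It is $C^1$, with $T_i'=\mathbb Ef_i/f_i(T_i)$. The relative entropy of $\nu_i$ with respect to the uniform measure is

$$K_i=-\mathbb E\log T_i'=\mathbb E\log f_i(T_i)-\log\mathbb Ef_i.$$

The uniform measure and $\nu_i$ give the interval $[-r,T_i(\xi)]$ masses that differ by $|T_i(\xi)-\xi|/(2r)$. By Pinsker's inequality this is at most $\sqrt{K_i/2}$. With $K=K_1+K_2$, it follows that $|T_1-T_2|\le2r\sqrt K$ everywhere.

The map $X_t=\frac{1-t}2T_1+\frac{1+t}2T_2$ is also an increasing $C^1$ bijection of $[-r,r]$. A change of variables and two uses of the concavity of the logarithm give

$$\log\mathbb Eh_t=\log\mathbb E\big[h_t(X_t)X_t'\big]\ge\mathbb E\log h_t(X_t)-\tfrac{1-t}2K_1-\tfrac{1+t}2K_2.$$

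Integrate over $\omega$, which has mean zero, and apply (B1) at $x=T_1(\xi)$, $y=T_2(\xi)$:

$$\int\log\mathbb Eh_t\,d\omega\ge\kappa\log(\mathbb Ef_1\,\mathbb Ef_2)+(\kappa-\tfrac12)K-2\beta r\sqrt K-c.$$

Since $K/2-2\beta r\sqrt K\ge-2\beta^2r^2$, the case $N=1$ follows.

For $N>1$, fix the first $N-1$ coordinates $x',y'$ of $x,y$. Apply the case $N=1$ to $f_1(x',\cdot)$, $f_2(y',\cdot)$ and $h_t(x_t',\cdot)$, with the constant $c+\beta\|x'-y'\|_1$. It shows that the averages of $f_1,f_2,h_t$ over the last coordinate satisfy (B1) in dimension $N-1$, with $c+2\beta^2r^2$ in place of $c$. Induction finishes the proof. ∎

*Proof of Proposition 2.* Fix $0<\eta<1$, and put $f_1=(1-\eta)|u|^2+\eta$ and $f_2=(1-\eta)|v|^2+\eta$. For $x,y$ in the cube and complex $z$, let $g_i(z)=\log f_i(x_z)$. This is continuous. It is also subharmonic, being the logarithm of a sum of squared moduli of entire functions. By (A3), $g_i(z)\le\|x-y\|_1|\mathrm{Im}\,z|$.

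Apply Lemma 2 to $g_1$ at $-1$ and to $g_2$ at $+1$, and add the results. This gives (B1) with $h_t=f_1f_2$, $\beta=2b$ and $c=0$. Lemma 3 then yields

$$\mathbb E_r[f_1f_2]\ge e^{-8b^2Nr^2}(\mathbb E_rf_1\,\mathbb E_rf_2)^\kappa.$$

Let $\eta\to0$. ∎

### 2. The variance in terms of amplitudes

Split the $j$-th rotation using the projectors $(\mathbb 1\pm\sigma_j)/2$. This gives

$$\langle\phi|U(\theta^*+\alpha)|\psi_0\rangle=e^{-i\alpha_j}u_j+e^{i\alpha_j}v_j,$$

where $u_j,v_j$ are amplitudes in the other $M-1$ angles. Thus

$$F=|u_j|^2+|v_j|^2+2\,\mathrm{Re}(u_j\bar v_j)\cos2\alpha_j+2\,\mathrm{Im}(u_j\bar v_j)\sin2\alpha_j. \tag{B2}$$

Define $\Gamma_r=\max_j\mathbb E_r|u_j|^2\,\mathbb E_r|v_j|^2$. Differentiating (B2) shows that $\chi=4\sqrt{\Gamma_0}$. So $\chi$ is also the largest difference between two values of $F$ on one coordinate axis through the centre.

**Proposition 3.** *For every $\kappa>1$, with $b$ as in Proposition 2,*

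$$16\gamma_r\,e^{-8b^2Mr^2}\,\Gamma_r^\kappa\le\mathrm{Var}_r\le\tfrac43Mr^2\sqrt{\Gamma_r}. \tag{B3}$$

*Proof.* By (B2) and (A2),

$$16\gamma_r|u_jv_j|^2\le\mathrm{Var}_{\alpha_j}F\le\tfrac{16}3r^2|u_jv_j|^2. \tag{B4}$$

The law of total variance gives $\mathrm{Var}_r\ge\mathbb E_r\mathrm{Var}_{\alpha_j}F$ for each $j$. The lower bound now follows from (B4) and Proposition 2.

For real angles $|u_j|+|v_j|\le1$, because $\alpha_j$ can be chosen to align the two phases. Hence $|u_jv_j|\le1/4$, and Cauchy–Schwarz gives $\mathbb E_r|u_jv_j|^2\le\frac14\sqrt{\Gamma_r}$. The upper bound follows from (A1) and (B4). ∎

### 3. Proof of Theorem 1

Write $B(k,d)=\sum_{i=0}^d\binom ki$ and $(x)_+=\max\{x,0\}$.

**Theorem 1 (Lower bound at every radius, Formal).**

*(i) For every $\kappa>1$ there is a constant $C_\kappa$ such that, for every loss (2), every centre and all $0<s\le r\le\pi/2$,*

$$\mathrm{Var}_r\ge16\gamma_r\,e^{-C_\kappa Mr^2}\max\Big\{\frac\chi4,\ \frac{3\,\mathrm{Var}_s}{4Ms^2}\Big\}^{2\kappa}. \tag{B5}$$

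*(ii) If there is an orthogonal first layer of size $k\ge1$, then $\chi\ge2F_0-1$. Moreover, for $1\le d\le k$ and $0<r\le\pi/2$,*

$$\gamma_r^d\Big(\mu_r-\frac1{B(k,d)}\Big)_+^2\le\mathrm{Var}_r\le\mu_r,\qquad\mu_r\ge e^{-Mr^2/2}F_0. \tag{B6}$$

*Proof.* (i) Lemma 1 gives $\Gamma_r\ge e^{-Mr^2}\max\{\Gamma_0,\Gamma_s\}$. We have $\sqrt{\Gamma_0}=\chi/4$, and the upper bound in (B3) gives $\sqrt{\Gamma_s}\ge3\,\mathrm{Var}_s/(4Ms^2)$. Insert these in the lower bound in (B3) and set $C_\kappa=8b^2+\kappa$.

(ii) The bound $\mathrm{Var}_r\le\mu_r$ holds because $0\le F\le1$. The bound on $\mu_r$ is (A5).

The next step extends the two-state orthogonality argument of Ref. [1]. For $S\subseteq\{1,\dots,k\}$, let $1_S$ be its indicator vector. By Definition 1, the vectors

$$U(\theta+\tfrac\pi21_S)|\psi_0\rangle=(-i)^{|S|}\,U(\theta)\,\sigma_S|\psi_0\rangle$$

are orthonormal for every $\theta$. Hence $\sum_SF(\alpha+\frac\pi21_S)\le1$ for every $\alpha$. In particular, $\chi\ge F(0)-F(\frac\pi21_{\{1\}})\ge2F_0-1$. Averaging over $\alpha$ shows that some $S$ with $|S|\le d$ satisfies

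$$\mathbb E_rF(\alpha+\tfrac\pi21_S)\le1/B(k,d). \tag{B7}$$

We now express this shifted average as a weighted average over the original patch. For one angle, put

$$w(\alpha)=1-\frac{m_r}{2\gamma_r}(\cos2\alpha-m_r).$$

Then $\mathbb Ew=1$, $\mathbb E[w\cos2\alpha]=-m_r$ and $\mathbb E[w\sin2\alpha]=0$. Therefore $\mathbb E[wf]=\mathbb Ef(\alpha+\frac\pi2)$ for every $f$ in the span of $1,\cos2\alpha,\sin2\alpha$. Also $\mathbb Ew^2=1+m_r^2/\gamma_r\le1/\gamma_r$, because $4\gamma_r+m_r^2=\mathbb E\cos^22\alpha\le1$.

Let $w_S=\prod_{j\in S}w(\alpha_j)$. Applying the one-angle identity to each $j\in S$ gives $\mathbb E_r[w_SF]=\mathbb E_rF(\alpha+\frac\pi21_S)$. Since $\mathbb E_rw_S=1$, Eq. (B7) and Cauchy–Schwarz give

$$\mu_r-\frac1{B(k,d)}\le\mathbb E_r\big[w_S\,(\mu_r-F)\big]\le\sqrt{\gamma_r^{-d}\,\mathrm{Var}_r}.$$

This proves (B6). ∎

*The informal statement.* Cases (c) and (d) follow from (B5) with $\kappa=2$.

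In cases (a) and (b) there is a constant $d$ such that $\eta:=F_0-1/B(k,d)\ge1/\mathrm{poly}(n)$. In (a), take $d=k$. In (b), take $d$ large enough that $\binom kd\ge2/F_0$ for all large $n$.

Put $s=\min\{r,\sqrt{\eta/M}\}$. Then $\mu_s\ge F_0-\eta/2$, so (B6) gives $\mathrm{Var}_s\ge\gamma_s^d\eta^2/4\ge1/\mathrm{poly}(n)$. Both cases therefore reduce to (d).

### 4. Two examples

Let the circuit consist of an orthogonal first layer of size $k$ alone, with $\theta^*=0$. Take

$$|\phi\rangle=B(k,l)^{-1/2}\sum_{|S|\le l}\sigma_S|\psi_0\rangle,\qquad\text{so that }F_0=1/B(k,l).$$

For $l=k$, the target is a common eigenvector of all the generators. Then $F\equiv2^{-k}$ and the variance is zero.

For $l=2$, the overlap $\langle\phi|U(\alpha)|\psi_0\rangle$ equals

$$\sqrt{F_0}\sum_{|S|\le2}\prod_{j\in S}(-i\sin\alpha_j)\prod_{j\notin S}\cos\alpha_j=\sqrt{F_0}\,e^{-i\sum_j\alpha_j}+O(\|\alpha\|^3).$$

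So the gradient and the Hessian of $F$ vanish at the centre. For $k=n$ we have $F_0=\Theta(1/n^2)$, and Theorem 1(b) applies.

## Appendix C: Upper bound and the variance peak

### 1. Proof of Theorem 2

Averaging a Pauli rotation damps the Pauli strings that anticommute with its generator (see, e.g., Ref. [7]). The averaged circuit is therefore a noisy circuit. We track its loss of purity, in the spirit of the analysis of noise-induced barren plateaus [12].

**Theorem 2 (Upper bound, Formal).** *Suppose that the circuit contains $L$ disjoint blocks of rank at least $q\ge1$. Then for every centre, initial state, target and $0<r\le\pi/2$,*

$$\mathrm{Var}_r\le\mu_r\le(1-2p_r)^{qL/10}+2^{-q/5}\le e^{-qLr^2/15}+2^{-q/5}. \tag{C1}$$

*Moreover, $\mathbb E_r\|\nabla\mathcal L\|_2^2\le4M\mu_r$.*

*Proof.* Let $\bar\rho$ be the output state averaged over the patch. Then $\mathrm{Var}_r\le\mu_r=\langle\phi|\bar\rho|\phi\rangle\le(\mathrm{Tr}\,\bar\rho^2)^{1/2}$. The angles are independent, so $\bar\rho$ is obtained by averaging gate by gate. Each averaged gate is a mixture of unitary channels and cannot increase the purity.

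Consider one block. Rotations within a layer commute. We may therefore move the $\theta^*$-part of the first layer, followed by $V$, to the start of the block, and the $\theta^*$-part of the second layer to its end. What remains averages to the product of the channels

$$\rho\mapsto(1-p_r)\rho+p_r\,\Sigma\rho\Sigma,$$

where $\Sigma$ runs over the strings $VP_aV^\dagger$ and $Q_b$. These Pauli channels commute with each other.

Select $q$ strings from each layer whose anticommutation matrix is invertible. The channels of the other strings do not increase purity, and we ignore them. The selected $VP_aV^\dagger$, together with suitable products of the selected $Q_b$, obey the relations of the $X$ and $Z$ operators of $q$ qubits. The Hilbert space thus factorizes as $\mathbb C^{2^q}\otimes\mathcal H'$, with the $2q$ selected strings generating the Pauli group of the first factor up to phases.

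Expand a state over the $4^q$ Pauli strings $T$ of that factor:

$$\rho=2^{-q}\sum_TT\otimes\rho_T,\qquad\rho_T=\mathrm{Tr}_1[(T\otimes\mathbb 1)\rho].$$

Then $\mathrm{Tr}\rho^2=2^{-q}\sum_T\|\rho_T\|_2^2$ and $\|\rho_T\|_2\le\|\rho_T\|_1\le1$. The selected channels multiply $\rho_T$ by $m_r^{|T|}$, where $|T|$ counts the selected strings that anticommute with $T$.

The map from $T$ to its anticommutation pattern is a bijection onto $\{0,1\}^{2q}$. Hence the number of $T$ with $|T|\le q/10$ is at most $2^{2q\,h_2(1/20)}\le2^{3q/5}$, where $h_2(1/20)<0.29$ is the binary entropy.

Put $\lambda=m_r^{q/5}$. Then $m_r^{2|T|}\le\lambda+(1-\lambda)\mathbf 1[|T|\le q/10]$. The purity after the block is therefore at most

$$\lambda\,\mathrm{Tr}\rho^2+(1-\lambda)2^{-2q/5}.$$

After $L$ blocks, $\mathrm{Tr}\,\bar\rho^2\le\lambda^L+2^{-2q/5}$. Take square roots and use $m_r=1-2p_r\le e^{-2r^2/3}$ to obtain (C1).

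Each derivative of the circuit amplitude has modulus at most $1$, so $|\partial_jF|\le2\sqrt F$. This gives the gradient bound. ∎

The informal statement follows by combining (C1) with Eq. (3).

### 2. Proof of Theorem 3

**Theorem 3 (Height of the variance peak, Formal).** *In the setting of Theorem 2, suppose that $\Lambda:=\log(4/F_0)\le q/10$. Then there is a radius $r$ with $\frac1{4M}\le p_r\le\frac{5\Lambda}{qL}$ and*

$$\mathrm{Var}_r\ge\frac{c\,F_0^2}{M\log^2\big(20\Lambda M/(qL)\big)},$$

*where $c>0$ is an absolute constant.*

*Proof.* By (A4), $\mu_r=\mu(p_r)$ for the polynomial $\mu(p)=\sum_xp^{|x|}(1-p)^{M-|x|}F(\frac\pi2x)$. Write

$$\mathbb E_r[F\mid\alpha_j]=a_j\cos^2\alpha_j+b_j\sin^2\alpha_j+c_j\sin2\alpha_j.$$

The variance of this function is at least $\gamma_r(a_j-b_j)^2$. The numbers $a_j$ and $b_j$ are the averages of $F$ with $\alpha_j$ fixed at $0$ and at $\pi/2$. Differentiating the polynomial therefore gives $\mu'(p_r)=\sum_j(b_j-a_j)$. By (A1), Cauchy–Schwarz and $\gamma_r=\Theta(p_r^2)$,

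$$\mathrm{Var}_r\ge\frac{\gamma_r}M\,\mu'(p_r)^2\ge\frac{c'}M\big(p_r\,\mu'(p_r)\big)^2 \tag{C2}$$

with an absolute constant $c'>0$.

Let $p_-=1/(4M)$ and $p_+=5\Lambda/(qL)$. Since $M\ge2qL$, we have $p_-<p_+\le1/2$. By (A5), $\mu(p_-)\ge3F_0/4$. By (C1), $\mu(p_+)\le e^{-\Lambda}+2^{-q/5}\le F_0/2$. The mean value theorem in the variable $\log p$ gives a point $p\in[p_-,p_+]$ with

$$|p\,\mu'(p)|\ge\frac{F_0}{4\log(p_+/p_-)}.$$

Choose $r$ with $p_r=p$ and apply (C2). ∎

To see that the order $1/M$ is optimal, take one block of $Y$ and $Z$ rotations, so $M=2n$, with $\theta^*=0$ and $|\phi\rangle=|\psi_0\rangle=|0^n\rangle$. Then $F=\prod_{j=1}^n\cos^2\alpha_j$. By (A1), $\mathrm{Var}_r\le n\gamma_r(1-p_r)^{n-1}=O(1/M)$, uniformly in $r$.

## Appendix D: Time-steps

The first lemma rests on the analyticity of the logarithm of the Loschmidt echo at short times, which is due to Wild and Alhambra [13]. For completeness we give a short proof by Dobrushin's induction [21].

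**Lemma 4.** *Let $H$ be local of degree $D$, let $|\psi_0\rangle$ be a product state, and put $z_0=\log(1+1/(6D^2))$. For $|t|\le z_0/2$,*

$$|\langle\psi_0|e^{-iHt}|\psi_0\rangle|\ge e^{-2nt^2/z_0^2}.$$

*Proof.* Call two terms of $H$ adjacent if their supports meet. For a set $A$ of terms and complex $|z|\le z_0$, let $Z_A=\langle\psi_0|\exp(z\sum_{a\in A}h_a)|\psi_0\rangle$.

Group the exponential series by the set $S$ of terms that occur in each product. This gives $Z_A=\sum_{S\subseteq A}W(S)$, with

$$|W(S)|\le(e^{|z|}-1)^{|S|}\le(6D^2)^{-|S|}.$$

Because $|\psi_0\rangle$ is a product state, $Z_A$ factorizes over mutually non-adjacent parts of $A$. By Möbius inversion, so does $W$. Hence, for $a\in A$,

$$Z_A=Z_{A\setminus\{a\}}+\sum_{\substack{S\subseteq A\text{ connected}\\ a\in S}}W(S)\,Z_{A\setminus\bar S}.$$

Here $\bar S$ consists of $S$ and its neighbours, so $|\bar S|\le D|S|$.

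We claim that $Z_A\ne0$ and $|Z_A/Z_{A\setminus\{a\}}-1|\le1/(2D)$, and we argue by induction on $|A|$. The induction hypothesis gives

$$|Z_{A\setminus\bar S}/Z_{A\setminus\{a\}}|\le\big(1-\tfrac1{2D}\big)^{-D|S|}\le2^{|S|}.$$

At most $D^{2(l-1)}$ connected sets of size $l$ contain $a$, since each is traced out by a walk around a spanning tree. Therefore

$$|Z_A/Z_{A\setminus\{a\}}-1|\le\sum_{l\ge1}D^{2(l-1)}(3D^2)^{-l}=\frac1{2D^2},$$

which proves the claim.

The Hamiltonian has at most $Dn$ terms. Adding them one at a time shows that $\log\langle\psi_0|e^{zH}|\psi_0\rangle$ is analytic on the disc, with modulus at most $n$. By Cauchy's estimate, its $l$-th Taylor coefficient has modulus at most $nz_0^{-l}$. At $z=-it$ the constant term is zero and the linear term is purely imaginary. The remaining terms sum to at most $2nt^2/z_0^2$ in modulus. ∎

**Theorem 4 (Longer time-steps, Formal).** *Let $|\phi\rangle=e^{-iH\delta t}|\psi^*\rangle$.*

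*(i) Let $H$ and $|\psi_0\rangle$ be as in Lemma 4. Suppose that $\big\||\psi^*\rangle-e^{i\varphi}e^{-iHt}|\psi_0\rangle\big\|\le\epsilon$ for some real $t,\varphi$, and that $0\le\delta t\le z_0/2$. Then Theorem 1 applies with*

$$\sqrt{F_0}\ge e^{-2n\delta t^2/z_0^2}-2\epsilon.$$

*(ii) Take any number $L\ge1$ of blocks of $Y$ and $Z$ rotations without entanglers, with $\theta^*=0$, $|\psi_0\rangle=|0^n\rangle$ and $H=\sum_jX_j$. Then $\mathrm{Var}_r\le e^{-n\delta t^2}$ for all $r$ and all $0\le\delta t\le\pi/4$.*

*Proof.* (i) Replacing $|\psi^*\rangle$ by the exactly evolved state changes $\langle\psi^*|e^{-iH\delta t}|\psi^*\rangle$ by at most $2\epsilon$. For the exactly evolved state this quantity equals $\langle\psi_0|e^{-iH\delta t}|\psi_0\rangle$. Apply Lemma 4.

(ii) The averaged state is a product of single-qubit states with Bloch vector $(0,0,m_r^L)$. Hence

$$\mathrm{Var}_r\le\mu_r=\Big(\frac{1+m_r^L\cos2\delta t}2\Big)^n\le\cos^{2n}\delta t\le e^{-n\delta t^2}.\qquad∎$$

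For $\delta t\le K/\sqrt n$, the exponential in (i) is bounded below by a constant. For $\delta t\le K\sqrt{\log n/n}$, it is at least $n^{-2K^2/z_0^2}$. If $\epsilon$ is at most a quarter of the relevant bound, Theorem 1(b) applies. This proves the informal statement.

*Arbitrary Hamiltonians.* Let $\Delta\le\|H\|$ be the standard deviation of $H$ in $|\psi^*\rangle$. The Mandelstam–Tamm bound [14] states that $F_0\ge\cos^2(\Delta\,\delta t)$ when $\Delta\,\delta t\le\pi/2$. Thus, with no assumption on earlier iterations, Eq. (3) holds in two further cases:

- with an orthogonal first layer of size $1$, if $\Delta\,\delta t\le\pi/4-1/\mathrm{poly}(n)$;
- with an orthogonal first layer of size $n^{\Omega(1)}$, if $\Delta\,\delta t\le\pi/2-1/\mathrm{poly}(n)$.

## Appendix E: General observables

*Proof of Proposition 1.* For one angle uniform in $[-r,r]$, put

$$y=\frac{\mathbb E[\cos^2\alpha\,\sin^2\alpha]}{\mathbb E\cos^4\alpha}=\Theta(r^2),\qquad d=\lfloor ny/2\rfloor=\Theta(nr^2).$$

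For large $n$ we have $1\le d\le n$. Define the diagonal observable

$$O=\binom nd^{-1}\sum_{|S|=d}\ \bigotimes_{j\in S}\big(|0\rangle\langle0|-y^{-1}|1\rangle\langle1|\big)\bigotimes_{j\notin S}|0\rangle\langle0|.$$

On a bit string of weight $l\le d$, its eigenvalue is $(-1/y)^l\binom{n-l}{d-l}/\binom nd$. This has modulus at most $(d/(ny))^l\le2^{-l}$. On heavier strings the eigenvalue is zero. The claims about the norm, the ground state and the gap follow. The second derivative of $1-\langle O\rangle$ along any axis at the centre is $2(1+d/(ny))\ge2$.

With $g(\alpha)=\cos^2\alpha-y^{-1}\sin^2\alpha$, we have

$$\langle O\rangle=\binom nd^{-1}\sum_{|S|=d}\ \prod_{j\in S}g(\alpha_j)\prod_{j\notin S}\cos^2\alpha_j.$$

The choice of $y$ makes $\mathbb E[g(\alpha)\cos^2\alpha]=0$, so the summands are pairwise orthogonal on the patch. On $[-r,r]$, $|g|$ is at most an absolute constant $C_0$. Since $y=O(n^{-1/2})$,

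$$\mathrm{Var}\,\langle O\rangle\le\mathbb E_r\langle O\rangle^2\le C_0^{2d}\binom nd^{-1}\le\Big(\frac{C_0^2\,y}2\Big)^d=n^{-\Omega(nr^2)}.\qquad∎$$
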